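\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\RBV}{\mathcal{R}\mathrm{BV}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Risk}{Risk}

\title{How Fast Can Deep Ridge Splines Be Learned in Polynomial Time?\\
Activations of Degree $k$ Give Smoothness $k(k+1)$}
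\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression over the compositional function spaces that Parhi and Nowak associated with deep neural networks, for a truncated power activation of any degree $k$ and in a fixed input dimension $d$. A ball in such a space has classical smoothness at most $k+1$. We show that its minimax rate is that of smoothness $(d+2k+1)/2$, whatever the depth and the rank bounds. Our main theorem identifies a third index, $\sigma=k(k+1)$, which governs polynomial-time estimators. For $d\ge2\sigma$, a convex program attains the mean squared error $N^{-2\sigma/(2\sigma+d)}$ from $N$ samples, up to logarithms, at every depth. Under the ring learning with errors assumption, no polynomial-time estimator has a better exponent, even for two hidden layers joined by a weight matrix of rank two. The dimension-free rate $N^{-1/2+o(1)}$ is then attainable in polynomial time exactly when $d\le2k(k+1)$. The estimator comes from a multiscale expansion of deep networks in piecewise polynomials. The lower bound comes from trigonometric polynomials with small Wiener norm and pseudorandom fractional parts.
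\end{abstract}

\section{Introduction}

Recovering a function on $[0,1]^d$ from $N$ noisy samples is the basic task of nonparametric estimation. If the function is only known to have $s$ derivatives, the best mean squared error is of order $N^{-2s/(2s+d)}$~\cite{Stone}, and splines attain it at little computational cost. Reaching the rate $N^{-1/2}$ in this way takes $d/2$ derivatives, which is the curse of dimensionality.

Neural networks suggest a different kind of prior knowledge. The function spaces of single-hidden layer networks admit the rate $N^{-1/2}$ or better in every dimension~\cite{Barron,Bach,PN23}. Parhi and Nowak~\cite{PN22} composed these spaces. They proved that regularized data fitting over the compositions is solved by deep ReLU networks with rank bounded weight matrices, which they named \emph{deep ridge splines}, and noted that the theory carries over to the activations $\rho_k(t)=\max\{0,t\}^k$. Two matters were left open. One is how the compositional spaces compare with classical smoothness spaces. The other is algorithms, since the training problems are nonconvex.

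This paper joins the two questions. We ask which classical smoothness class is as hard to learn, in time polynomial in $N$, as a ball of deep ridge splines. The dimension is fixed, so any search that is exponential only in $d$ is allowed. Three indices appear:
\[
\underbrace{k+1}_{\text{classical}},\qquad
\underbrace{\sigma:=k(k+1)}_{\text{polynomial time}},\qquad
\underbrace{\tau:=\tfrac12(d+2k+1)}_{\text{unlimited time}}.
\]
Under a lattice assumption, the answer for $d\ge2\sigma$ is the middle one. Composition therefore brings back the curse of dimensionality, for purely computational reasons. At the same time, efficient estimators gain quadratically in the degree. To reach the rate $N^{-1/2}$, classical splines need degree about $d/2$, while deep ridge splines need degree about $\sqrt{d/2}$.

\subsection{Contributions}
\begin{enumerate}
\item We prove that a deep ridge spline has a multiscale expansion whose coefficients have the size of the wavelet coefficients of a $C^\sigma$ function (Theorem~\ref{thm:expansion}). The atoms are polynomials restricted to semialgebraic sets of bounded complexity. This gives a polynomial-time estimator with exponent $\min\{2\sigma/(2\sigma+d),1/2\}$, with no hardness assumption.
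\item Under ring learning with errors (Ring-LWE), we construct functions on $(\Z/M\Z)^d$ with Wiener norm at most $M^\epsilon$ and pseudorandom fractional parts (Theorem~\ref{thm:phases}). We deduce that no polynomial-time estimator has an exponent above $2\sigma/(2\sigma+d)$, once there are two hidden layers and the first rank bound is at least two. The two bounds form our main result, Theorem~\ref{thm:main}.
\item We show that with unlimited time the exponent is $2\tau/(2\tau+d)$ for every architecture, the same as for one hidden layer (Theorem~\ref{thm:entropy}). As a consequence, the deep variational problem is hard to solve even roughly when $d\ge2k^2$, which includes ReLU networks in the plane (Corollary~\ref{cor:training}).
\end{enumerate}

\subsection{Connections to practice in deep learning}
Low-rank weight matrices are a common way to simplify a network, and the spaces of~\cite{PN22} build them in. Our results show that a fixed rank bound removes the effect of depth on the minimax exponent, but not its effect on the polynomial-time exponent. Activations of higher degree are also in use, the squared ReLU being an example~\cite{Primer}. Passing from $k=1$ to $k=2$ raises the classical index from $2$ to $3$, and the polynomial-time index from $2$ to $6$. These are worst-case statements about classes of targets. Our estimator is not gradient descent, and its running time is a polynomial of very high degree.

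\subsection{Related work}
For one hidden layer, the metric entropy, Sobolev embeddings and minimax rates are known~\cite{SX,MSX,PN23,YZ}. Other spaces for deep networks are developed in~\cite{EW,OP,NN}. Nakhleh and Nowak~\cite{NN} bound their entropy, and~\cite{DS} shows that a second hidden layer of unrestricted rank improves norm-constrained approximation. Ganguli and Constantinescu~\cite{GC} obtain minimax bounds in the spaces of~\cite{PN22} for univariate networks of bounded width. These results do not restrict the running time. Kur and Putterman~\cite{KP} do impose polynomial time in fixed dimension, for convex regression, and there the minimax exponent remains attainable.

Cryptographic hardness of learning networks is known when the dimension grows~\cite{KS,DV,CGKM}, including for a single periodic neuron~\cite{SZB}. Polynomial gaps in sample size are known for halfspaces over sparse vectors~\cite{DLS}. In our setting the hardness has to come from the resolution alone. It must also cost almost nothing in norm, because any polynomial loss would change the exponent.

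The proofs borrow several tools. Our partitions are hierarchies of Macbeath regions, as in Arya, da Fonseca and Mount~\cite{AFM}, applied to the familiar representation of a network as a difference of convex functions~\cite{ZNL}. Sampling neurons after removing a locally polynomial part comes from the shallow theory~\cite{Matousek,Siegel}. Least squares over a convex hull is analyzed as in~\cite{JN}. Our generator follows Banerjee, Peikert and Rosen~\cite{BPR} in multiplying small ring elements and evaluating the product by Chinese remaindering, and its analysis uses the tree of hybrids of~\cite{GGM}. They use exponents in $\{0,1\}$, whereas a small Wiener norm calls for large exponents. Security for such powers has been postulated as a separate assumption~\cite{ARS}. We avoid that assumption by adjoining formal variables to the ring.

\subsection{Roadmap}
Section~\ref{sec:prelim} sets up the function classes, the estimation problem and the hardness assumption. Section~\ref{sec:main} contains the main theorem and its proof. Section~\ref{sec:apps} draws consequences for training. Three longer arguments are placed in the appendices.

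\section{Preliminaries}\label{sec:prelim}

Fix a degree $k\ge1$, a depth $L\ge1$, dimensions $d_0=d,d_1,\dots,d_L=1$ and a radius $V>0$. Constants, including those implied by $\lesssim$ and $O(\cdot)$, may depend on these data and on parameters declared to be fixed. They never depend on the number of neurons. We write $\Omega=[0,1]^d$, $\T=\R/\Z$, $\Z_M=\Z/M\Z$ and $\ex(t)=\exp(2\pi it)$.

\subsection{Deep ridge splines of degree $k$}

Let $\Pi$ denote interpolation by polynomials of degree at most $k$ on $\R^m$, at the points of $\Z_{\ge0}^m$ whose coordinates sum to at most $k$. Put $r_{w,b}(z)=\rho_k(w^\top z-b)$. The space $\RBV^{k+1}(\R^m)$ consists of the functions
\begin{equation}\label{eq:rbv}
g=\int_{\mathbb S^{m-1}\times\R}(r_{w,b}-\Pi r_{w,b})\,d\mu(w,b)+p,
\end{equation}
where $\mu$ is a finite signed measure and $p$ is a polynomial of degree at most $k$. The norm $\|g\|$ is the infimum of $\|\mu\|_{\mathcal M}+\|p\|_1$, where $\|p\|_1$ is the sum of the absolute values of the coefficients. The norm of a vector-valued function is the sum of the norms of its components. For $k=1$ these are the space and norm of~\cite{PN22}. For general $k$ this is the space of~\cite[Theorem~22]{PN21} with an equivalent norm. We use only the description~\eqref{eq:rbv}. Our object of study is the ball
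\[
\F=\Big\{f^{(L)}\circ\dots\circ f^{(1)}\big|_\Omega:\
f^{(\ell)}\in\RBV^{k+1}(\R^{d_{\ell-1}};\R^{d_\ell}),\
\sum_{\ell=1}^L\|f^{(\ell)}\|\le V\Big\}.
\]

Let $\G$ be the set of finite networks with the same dimensions in which every component of every layer has the form
\begin{equation}\label{eq:layer}
z\mapsto\sum_\nu a_\nu\rho_k(w_\nu^\top z-b_\nu),\qquad
\|w_\nu\|_2=1,\quad|b_\nu|\le T,\quad\sum_\nu|a_\nu|\le T .
\end{equation}
We write $\Phi^{(\ell)}$ for the composition of the first $\ell$ layers, with $\Phi^{(0)}(x)=x$. A neuron $\nu$ of layer $\ell$ has the \emph{preactivation} $u_\nu=w_\nu^\top\Phi^{(\ell-1)}-b_\nu$ and the \emph{gate} $\one\{u_\nu>0\}$. On any fixed bounded set, all $\Phi^{(\ell)}$ and $u_\nu$ are uniformly bounded and uniformly Lipschitz.

\begin{lemma}\label{lem:finite}
If the constant $T$ is large enough, then $\F$ lies in the uniform closure of $\G$ on $\Omega$.
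\end{lemma}
\begin{proof}
On the ball $\|z\|_2\le t$, with $t\ge k$, the integrand in~\eqref{eq:rbv} vanishes whenever $|b|>t$. The polynomials of degree at most $k$ are spanned by the functions $(w^\top z-b)^k=r_{w,b}+(-1)^kr_{-w,-b}$ with $|b|\le t$. Hence $g=\int_{|b|\le t}r_{w,b}\,d\mu'$ on this ball, with $\|\mu'\|_{\mathcal M}\le C_t\|g\|$. By induction, the inputs of all layers stay in a fixed ball. Replacing the integrals by Riemann sums gives the claim.
\end{proof}

\begin{lemma}\label{lem:cos}
Let $\|w\|_2=1$, $\lambda\ge0$, $b\in\R$ and $0<t\le\sqrt d$. On the slab $|w^\top z|\le t$, the function $\cos(\lambda w^\top z+b)$ agrees with a function of norm $\lesssim(1+\lambda)^k+t\lambda^{k+1}$.
\end{lemma}
\begin{proof}
Let $g(u)=\cos(\lambda u+b)$. For $|u|\le t$, Taylor's formula reads
\[
g(u)=\sum_{i=0}^k\frac{g^{(i)}(0)}{i!}u^i+\frac1{k!}\int_0^t\Big[g^{(k+1)}(s)\rho_k(u-s)+(-1)^{k+1}g^{(k+1)}(-s)\rho_k(-u-s)\Big]ds .
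\]
Substitute $u=w^\top z$, and note that $\|\Pi r_{\pm w,s}\|_1\lesssim1$ for $0\le s\le\sqrt d$.
\end{proof}

\subsection{Adapted partitions and estimation with unlimited time}

A \emph{box} is a closed parallelepiped $B$ with center $c_B\in\Omega$. For a neuron $\nu$, let $t_\nu(B)$ be the supremum of $|u_\nu(x)|$ over those $x\in B\cap\Omega$ at which the gate differs from its value at $c_B$. If there is no such point, put $t_\nu(B)=0$.

\begin{lemma}\label{lem:boxes}
For every network in $\G$ there are families of boxes $\B_0,\B_1,\dots$ with the following properties, where $h=2^{-j}$ and $\B_{-1}=\emptyset$.
\begin{enumerate}
\item $\B_j$ covers $\Omega$ and consists of $O(h^{-d})$ boxes of diameter at most $2h$.
\item Each box of $\B_j$ meets $O(1)$ boxes of $\B_j\cup\B_{j-1}$.
\item For $B\in\B_j$ we have $\max_\nu t_\nu(B)\lesssim h$ and $\sum_\nu|a_\nu|t_\nu(B)\lesssim h^2$, where $\nu$ runs over all neurons.
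\end{enumerate}
\end{lemma}

This lemma is proved in Appendix~\ref{app:boxes}. Order each family, and let the \emph{cell} $E_B$ be the part of $B\cap\Omega$ that lies in no earlier box of the same family. The cells of $\B_j$ partition $\Omega$, and each is a Boolean combination of $O(1)$ half-spaces.

We observe $y_n=f(x_n)+\xi_n$ for $n=1,\dots,N$, where the $x_n$ are uniform on $\Omega$, the $\xi_n$ are standard Gaussian, and all are independent. The risk of an estimator is
\[
\Risk_N(\hat f)=\sup_{f\in\F}\E\|\hat f-f\|_{L^2(\Omega)}^2 .
\]

\begin{theorem}\label{thm:entropy}
For every probability measure $\mathsf P$ on $\Omega$ and $0<\epsilon<1/2$, the class $\F$ has an $\epsilon$-net in $L^2(\mathsf P)$ of log-cardinality $\lesssim\epsilon^{-d/\tau}\log(1/\epsilon)$. Moreover,
\[
N^{-2\tau/(2\tau+d)}\lesssim\inf_{\hat f}\Risk_N(\hat f)\lesssim(N/\log N)^{-2\tau/(2\tau+d)} .
\]
\end{theorem}

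The proof is given in Appendix~\ref{app:entropy}. The exponent exceeds $1/2$ and involves neither $L$ nor the intermediate dimensions.

\subsection{Polynomial-time estimators and Ring-LWE}

A \emph{polynomial-time estimator} is a randomized algorithm that receives the sample and a point $x$, and returns $\hat f(x)$ in time polynomial in $N$. Real inputs are clipped to $[-N,N]$ and truncated to polynomially many binary digits. The function $\hat f$ need not be a network.

For $\kappa$ a power of two, let $R=\Z[X]/(X^\kappa+1)$ and $R_q=R/qR$. On $R$, and on polynomial rings over $R$, let $\|\cdot\|_1$ be the sum of the absolute values of the integer coefficients. This norm is submultiplicative. A quantity is \emph{negligible} if it is $\kappa^{-\omega(1)}$.

\begin{hypothesis}[Ring-LWE]\label{hyp}
There are primes $q=q(\kappa)\equiv1\pmod{2\kappa}$ with $\log q\asymp\log^3\kappa$, and distributions $\mathcal E_\kappa$ on $\{s\in R:\|s\|_1\le\kappa^3\}$ that can be sampled by circuits of polynomial size, with the following property. If $a\in R_q$ is uniform and $s,e\sim\mathcal E_\kappa$, all independent, then circuits of size polynomial in $\kappa$ distinguish $(a,as+e)$ from a uniform element of $R_q^2$ only with negligible advantage.
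\end{hypothesis}

This is the one-sample normal form of the assumption of Lyubashevsky, Peikert and Regev~\cite{LPR}, with a quasi-polynomial modulus. For Gaussian errors it is supported by quantum reductions from worst-case problems on ideal lattices~\cite{LPR,PRS}.

\section{The Polynomial-Time Rate for Deep Ridge Splines}\label{sec:main}

Each half of the main theorem rests on a structural result, and we state these first.

Call $E\subset\Omega$ \emph{$m$-simple} if it is a Boolean combination of at most $m$ sets $\{x\in\Omega:Q(x)>0\}$, with $Q$ a polynomial of degree at most $m$. Let $\A_m$ be the set of \emph{atoms} $P\one_E$, where $E$ is $m$-simple, $P$ is a polynomial of degree at most $m$, and $|P|\le1$ on $E$. Let $\A_{m,j}$ consist of the atoms with $\operatorname{diam}E\le2^{1-j}$.

\begin{theorem}\label{thm:expansion}
There are integer constants $m$ and $C_0$ such that, for every $f\in\F$ and $J\ge0$, there are functions $f_j\in C_0\,2^{j(d-\sigma)}\conv\A_{m,j}$ with
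\[
\sup_\Omega\Big|f-\sum_{j=0}^Jf_j\Big|\le C_0\,2^{-J\sigma}.
\]
\end{theorem}

For comparison, level $j$ of the wavelet expansion of a $C^\sigma$ function has about $2^{jd}$ terms of height $2^{-j\sigma}$, which is the same total weight.

A function $\phi$ on $\Z_M^d$ can be written as $\phi(\bj)=\sum_\omega\hat\phi(\omega)\ex(\omega^\top\bj/M)$, with $\omega\in\{0,\dots,M-1\}^d$. Its \emph{Wiener norm} is $\|\phi\|_W=\sum_\omega|\hat\phi(\omega)|$. A \emph{table} is a function $\theta:\Z_M^d\to M^{-d}\Z/\Z$.

\begin{theorem}\label{thm:phases}
Assume Hypothesis~\ref{hyp} and fix $\epsilon>0$. There is a power of two $M_0>1$ and, for every sufficiently large power $M$ of $M_0$, a random function $\phi:\Z_M^d\to M^{-d}\Z$ with two properties.
\begin{enumerate}
\item Every realization satisfies $\|\phi\|_W\le M^\epsilon$.
\item Circuits of size polynomial in $M$ distinguish the table $\phi\bmod1$ from a uniformly random table only with advantage $M^{-\omega(1)}$.
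\end{enumerate}
\end{theorem}

Theorem~\ref{thm:phases} is proved in Appendix~\ref{app:phases}. The main result is the following.

\begin{theorem}\label{thm:main}
Let $\sigma=k(k+1)$ and $\gamma=2\sigma/(2\sigma+d)$.
\begin{enumerate}
\item There is a polynomial-time estimator with $\Risk_N(\hat f)\lesssim N^{-\min\{\gamma,1/2\}}\log^2N$.
\item Suppose that $L\ge2$, $d_1\ge2$ and Hypothesis~\ref{hyp} holds. For every $\gamma'>\gamma$, every polynomial-time estimator has $\Risk_N(\hat f)\ge N^{-\gamma'}$ for all large $N$.
\end{enumerate}
Under the conditions of item~2, the optimal polynomial-time exponent therefore equals $\gamma$ whenever $d\ge2k(k+1)$, and it is at least $1/2$ if and only if $d\le2k(k+1)$.
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:cos}, the class $\F$ contains $c\lambda^{-k-1}\cos(\lambda x_1)$ for all $\lambda\ge1$. It is thus bounded in no Sobolev or Besov space of order above $k+1$. For $k\ge2$ and $d\ge2\sigma$, item~1 improves on every rate that an embedding into such a space could give. The ReLU is the only case in which $\sigma=k+1$.
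\end{remark}

\begin{remark}
The condition $L\ge2$ cannot be dropped. For $L=1$ each neuron is a bounded multiple of an atom, so the estimator below needs only the level $j=0$. It then has risk $\lesssim N^{-1/2}\log N$ in every dimension.
\end{remark}

\subsection{The multiscale expansion}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
By Lemma~\ref{lem:finite} we may assume $f\in\G$. Call a set \emph{simple} if it is $m$-simple for a constant $m$. For a simple set $S$, write $g\preceq_St$ if $g\one_S\in Ct\conv\A_m$ for constants $C$ and $m$. This implies $|g|\lesssim t$ on $S$. We use the following rules.
\begin{itemize}
\item If $P$ has bounded degree, $E$ is simple and $|P|\lesssim t$ on $E\cap S$, then $P\one_E\preceq_St$.
\item If $g\preceq_St$ and $g'\preceq_St'$, then $gg'\preceq_Stt'$, because $\A_m\cdot\A_m\subset\A_{2m}$. For the same reason $S$ may be replaced by a simple subset.
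\item If $g_\nu\preceq_St_\nu$ with common constants, then $\sum a_\nu g_\nu\preceq_S\sum|a_\nu|t_\nu$ with the same constants.
\end{itemize}
The last rule is what keeps $m$ independent of the number of neurons.

For each box $B$ we form two modified networks. The first has its gates frozen at their values at $c_B$. The second takes its gates from the preactivations of the first. Formally, to each preactivation and each component $v$ of some $\Phi^{(\ell)}$ we attach functions $\bar v_B$ and $\tilde v_B$. Both equal $v$ when $v$ is an input coordinate, and both pass through the affine maps $z\mapsto w_\nu^\top z-b_\nu$ as the original network does. For $v=\sum a_\nu\rho_k(u_\nu)$ we put
\[
\bar v_B=\sum_\nu a_\nu\,\bar u_{\nu,B}^{\,k}\,\one\{u_\nu(c_B)>0\},\qquad
\tilde v_B=\sum_\nu a_\nu\,\tilde u_{\nu,B}^{\,k}\,\one\{\bar u_{\nu,B}>0\}.
\]
Each $\bar v_B$ is a polynomial of degree at most $k^L$.

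Let $B\in\B_j$, $h=2^{-j}$ and $S=B\cap\Omega$. If $j\ge1$, let also $B'\in\B_{j-1}$ and $S'=S\cap B'$. We claim that
\begin{align}
\tilde v_B-\bar v_B&\preceq_Sh^{k+1},\label{eq:i}\\
|v-\tilde v_B|&\lesssim h^\sigma\quad\text{on }S,\label{eq:ii}\\
\tilde v_B-\tilde v_{B'}&\preceq_{S'}h^\sigma.\label{eq:iii}
\end{align}
We argue by induction on the layer, for all $j$, $B$ and $B'$ at once. The claims are trivial for input coordinates. They pass from the $d_{\ell-1}$ components of $\Phi^{(\ell-1)}$ to all preactivations of layer $\ell$, with common constants. So fix a preactivation $u=u_\nu$ that satisfies them. Write $\bar u,\tilde u$ for its versions on $B$, and $\bar u',\tilde u'$ for those on $B'$. Since $\sigma\ge k+1$, the first two claims give
\begin{equation}\label{eq:close}
|u-\bar u|\lesssim h^{k+1}\text{ on }S,\qquad\bar u\preceq_S1,\qquad\tilde u\preceq_S1,
\end{equation}
and the same holds for $\bar u',\tilde u'$ on $S'$.

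For~\eqref{eq:i}, let $s=\one\{u(c_B)>0\}$ and write
\[
\tilde u^k\one\{\bar u>0\}-\bar u^ks=(\tilde u^k-\bar u^k)\one\{\bar u>0\}+\bar u^k\big(\one\{\bar u>0\}-s\big).
\]
Factoring out $\tilde u-\bar u$ shows that the first term is $\preceq_Sh^{k+1}$. On $S$ we have $u\le t_\nu(B)$ if $s=0$, and $u\ge-t_\nu(B)$ if $s=1$. By~\eqref{eq:close}, it follows that $|\bar u|\le t_\nu(B)+Ch^{k+1}$ wherever $\one\{\bar u>0\}\ne s$. So the second term is $\preceq_St_\nu(B)^k+h^{k+1}$. Lemma~\ref{lem:boxes} gives $\sum|a_\nu|t_\nu(B)^k\lesssim h^{k+1}$, and summing over $\nu$ proves~\eqref{eq:i} for $v$.

For~\eqref{eq:ii}, write
\[
\rho_k(u)-\tilde u^k\one\{\bar u>0\}=(u^k-\tilde u^k)\one\{\bar u>0\}+u^k\big(\one\{u>0\}-\one\{\bar u>0\}\big).
\]
The first term is $O(h^\sigma)$. Where the two indicators differ, $|u|\le|u-\bar u|\lesssim h^{k+1}$. The second term is therefore $O(h^{k(k+1)})$, which is the origin of the index $\sigma$. Now sum over $\nu$.

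For~\eqref{eq:iii}, write
\[
\tilde u^k\one\{\bar u>0\}-(\tilde u')^k\one\{\bar u'>0\}
=\big(\tilde u^k-(\tilde u')^k\big)\one\{\bar u'>0\}+\tilde u^k(\one_{E_+}-\one_{E_-}),
\]
where $E_+=\{\bar u>0\ge\bar u'\}$ and $E_-=\{\bar u'>0\ge\bar u\}$ are simple. The first term is $\preceq_{S'}h^\sigma$ by factoring. On $E_\pm\cap S'$ we have $|\bar u|\le|\bar u-\bar u'|\lesssim h^{k+1}$. Hence
\[
\tilde u\one_{E_\pm}=\bar u\one_{E_\pm}+(\tilde u-\bar u)\one_{E_\pm}\preceq_{S'}h^{k+1}.
\]
The $k$th power of this function is $\preceq_{S'}h^\sigma$. Summing over $\nu$ completes the induction.

Put $g_j=\sum_{B\in\B_j}\one_{E_B}\tilde f_B$. By~\eqref{eq:ii}, $|f-g_J|\lesssim2^{-J\sigma}$ on $\Omega$. Take $f_0=g_0$. It has the required form because $\B_0$ has $O(1)$ boxes and $\tilde f_B\preceq_S1$, as in~\eqref{eq:close}. For $j\ge1$ take
\[
f_j=g_j-g_{j-1}=\sum_{B\in\B_j,\ B'\in\B_{j-1}}\one_{E_B\cap E_{B'}}\,(\tilde f_B-\tilde f_{B'}).
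\]
By Lemma~\ref{lem:boxes} this sum has $O(2^{jd})$ nonzero terms. By~\eqref{eq:iii} each lies in $C2^{-j\sigma}\conv\A_{m,j}$.
\end{proof}

\subsection{The estimator}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item~1]
Divide $\Omega$ into $N^d$ equal cubes, and let $\Gamma$ be the set of their centers. We identify functions on $\Gamma$ with functions that are constant on each cube. Let $J$ be the largest integer with $2^{J(2\sigma+d)}\le N$.

Evaluation at the points of $\Gamma$ gives $N^d$ linear functionals on the polynomials of degree at most $m$. That space has constant dimension, so the functionals have $N^{O(1)}$ sign patterns. They can be listed in polynomial time by adding one point at a time and testing feasibility by linear programming. We can therefore list the family $\mathcal S_j$ of all sets $E\subset\Gamma$ of diameter at most $2^{1-j}$ that are traces of $m$-simple sets. Let $\mathcal K$ consist of the functions $\sum_{j\le J}\sum_{E\in\mathcal S_j}P_{j,E}\one_E$, where the polynomials $P_{j,E}$ have degree at most $m$ and satisfy, for some numbers $t_{j,E}\ge0$,
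\[
|P_{j,E}|\le t_{j,E}\text{ on }E,\qquad\sum_{E\in\mathcal S_j}t_{j,E}\le C_02^{j(d-\sigma)}.
\]
Define
\[
\hat f=\operatorname*{arg\,min}_{g\in\mathcal K}\ \|g\|_{L^2}^2-\frac2N\sum_{n=1}^Ny_ng(x_n).
\]
This is a convex quadratic program of polynomial size, which is solvable in polynomial time~\cite{KTK}. The members of $\mathcal K$ are bounded by $O(N)$. Clipping the $y_n$ and truncating them to $N$ binary places thus changes the criterion, uniformly on $\mathcal K$, by an amount with exponentially small expectation. We omit this term.

Let $Z(g)=N^{-1}\sum_ny_ng(x_n)-\langle f,g\rangle$. For every $g\in\mathcal K$, minimality gives
\[
\|\hat f-f\|_{L^2}^2\le\|g-f\|_{L^2}^2+4\sup_{\mathcal K}|Z|.
\]
By Theorem~\ref{thm:expansion} and the Lipschitz continuity of $f$, some $g\in\mathcal K$ has $\|g-f\|_{L^2}\lesssim2^{-J\sigma}+N^{-1}$.

For $E\in\mathcal S_j$, the functions $P\one_E$ with $|P|\le1$ on $E$ form a polytope of constant dimension with at most $2N^d$ facets. It has $N^{O(1)}$ vertices. Each vertex $a$ is bounded by $1$ and has support of measure $\lesssim2^{-jd}$. So $y_na(x_n)$ satisfies Bernstein's moment condition with variance parameter $O(2^{-jd})$ and scale $O(1)$. Taking the maximum over all vertices at level $j$, we get
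\[
\E\max_a|Z(a)|\lesssim\sqrt{\frac{2^{-jd}\log N}N}+\frac{\log N}N\lesssim\frac{2^{-jd/2}\log N}{\sqrt N},
\]
since $2^{jd}\le N$. Consequently
\[
\Risk_N(\hat f)\lesssim2^{-2J\sigma}+N^{-2}+\frac{\log N}{\sqrt N}\sum_{j=0}^J2^{j(d/2-\sigma)}.
\]
This is $O(N^{-\gamma}\log N)$ if $d>2\sigma$, and $O(N^{-1/2}\log^2N)$ otherwise.
\end{proof}

\subsection{The lower bound}

Let $\eta:\R^d\to[0,1]$ be supported in $[0,1]^d$ and equal to $1$ on $[\frac14,\frac34]^d$. We take it to be a tensor product of $C^{k+3}$ piecewise polynomials with rational coefficients and knots. Put $\eta_0(y)=\eta(2y-(\frac12,\dots,\frac12))$ and $\psi=\sin(\frac\pi2\eta_0)$. Then $\psi$ is supported in $[\frac14,\frac34]^d$ and equals $1$ on $[\frac38,\frac58]^d$. For a table $\theta$ and an amplitude $A>0$, define on $\Omega$
\[
f_\theta(x)=A\sum_{\bj\in\{0,\dots,M-1\}^d}\sin(2\pi\theta(\bj))\,\psi(Mx-\bj).
\]

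\begin{lemma}\label{lem:embed}
Let $L\ge2$ and $d_1\ge2$. There is a constant $c>0$ such that $f_\theta\in\F$ whenever $\theta=\phi\bmod1$ for a real function $\phi$ with $\|\phi\|_W\le W$, where $W\ge1$ and $A\le cM^{-\sigma}W^{-k-1}$.
\end{lemma}
\begin{proof}
Extend $\phi$ periodically, and put
\[
H(x)=\sum_{\bj\in\Z^d}\phi(\bj)\eta(Mx-\bj),\qquad H_0(x)=\frac14\sum_{\bj\in\Z^d}\eta_0(Mx-\bj).
\]
On the support of $\eta_0(Mx-\bj)$ we have $H=\phi(\bj)$. Therefore
\begin{equation}\label{eq:fm}
f_\theta=A\sin(2\pi H)\sin(2\pi H_0)=\frac A2\big[\cos2\pi(H-H_0)-\cos2\pi(H+H_0)\big].
\end{equation}
Poisson summation gives
\[
H(x)=\sum_\omega\sum_{n\in\Z^d}\hat\phi(\omega)\,\hat\eta(n+\omega/M)\,\ex\big((Mn+\omega)^\top x\big),
\qquad|\hat\eta(y)|\lesssim\prod_i(1+|y_i|)^{-k-3}.
\]
Take real parts and apply Lemma~\ref{lem:cos}, with $t=\sqrt d$, to each term. This shows that $H$ agrees on $\Omega$ with a function of norm $\lesssim M^{k+1}W$. The same argument applies to $H_0$.

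Let $\lambda=CM^{k+1}W$ with $C$ a large constant. Then $\lambda^{-1}(H-H_0,H+H_0,0,\dots,0)$ is realized on $\Omega$ by a first layer of norm at most $V/L$. Its coordinates are bounded by $t=2W/\lambda\le1$. By Lemma~\ref{lem:cos}, the function $\cos(2\pi\lambda z_1)-\cos(2\pi\lambda z_2)$ is realized on $|z_1|,|z_2|\le t$ with norm $\lesssim\lambda^kW\lesssim M^\sigma W^{k+1}$. Scale it to have norm at most $V/L$ and use it as the first component of the second layer, the other components being zero. Let each later layer be $z\mapsto(Vz_1/L,0,\dots,0)$. The claim follows from~\eqref{eq:fm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item~2]
Suppose that a polynomial-time estimator has risk below $N^{-\gamma'}$ for infinitely many $N$. Fix $\epsilon>0$ with $\gamma'(2\sigma+d)>2\sigma+2\epsilon$, and apply Theorem~\ref{thm:phases} with $\epsilon/(k+2)$ in place of $\epsilon$. For each such $N$, let $M$ be the least power of $M_0$ with $M^{2\sigma+d}\ge N$. Let $A\asymp M^{-\sigma-\epsilon}$ be a power of two. Then
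\[
N^{-\gamma'}=o(A^2),\qquad NA^2M^{-d}=o(1).
\]

Consider the following test on a table $\theta$. Draw $N$ observations of $f_\theta$. Draw $\bj$ uniformly, and draw $x$ uniformly from $M^{-1}(\bj+[\frac38,\frac58]^d)$. Compute $|\hat f(x)-A\sin2\pi\theta(\bj)|$ to within $A/8$, and accept if the result is at most $A/4$. The estimator reads only polynomially many digits of random variables with bounded densities. These digits can be sampled with total variation error $o(1)$ in polynomial time. So the test is a circuit of size polynomial in $M$.

If $\theta=\phi\bmod1$, then $f_\theta\in\F$ for large $M$, by Lemma~\ref{lem:embed}. The point $x$ has density at most $4^d$, and $f_\theta(x)=A\sin2\pi\theta(\bj)$. By Markov's inequality the test accepts with probability $1-o(1)$.

Now let $\theta$ be uniform, and condition on $\bj$ and $x$. Let $\theta'$ be obtained by adding $1/2$ to the entry $\theta(\bj)$. It is also uniform, since $M$ is even. The laws of the observations under $f_\theta$ and $f_{\theta'}$ have Kullback--Leibler divergence at most $2NA^2M^{-d}=o(1)$, so their total variation distance is $o(1)$. If $|\sin2\pi\theta(\bj)|\ge1/2$, no value of $\hat f(x)$ is accepted for both $\theta$ and $\theta'$. This event has probability $2/3+o(1)$. The test therefore accepts with probability at most $\frac13+\frac12\cdot\frac23+o(1)$, which contradicts Theorem~\ref{thm:phases}.
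\end{proof}

\section{Applications to Training and Regularization}\label{sec:apps}

The lower bound covers every training procedure that runs in polynomial time, whatever its architecture or regularizer. We can also address the variational problem of~\cite{PN22} directly. In its constrained form with the squared loss, the relative optimal value is
\[
\mathrm{val}=\inf_{f\in\F}\ \sum_n(y_n-f(x_n))^2\Big/\sum_ny_n^2\ \in[0,1].
\]

\begin{corollary}\label{cor:training}
Let $L\ge2$, $d_1\ge2$ and $d\ge2k^2$, and assume Hypothesis~\ref{hyp}. No randomized polynomial-time algorithm distinguishes rational data sets with $\mathrm{val}\le0.01$ from those with $\mathrm{val}\ge0.99$.
\end{corollary}
\begin{proof}
The condition $d\ge2k^2$ says that $\sigma<\tau$. Fix $0<\epsilon<\tau-\sigma$, and take $\phi$ and $A\asymp M^{-\sigma-\epsilon}$ as in the preceding proof. Given a table $\theta$, label the centers of the $N=M^d$ cubes of side $1/M$ by the values $y$ of $f_\theta$. Rounding these labels to multiples of $A/M$ does not affect the estimates below. We use the empirical inner product and its norm.

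For a uniform table, the labels are independent, centered and bounded by $A$, and $\|y\|^2\ge A^2/4$ with probability $1-o(1)$. By Theorem~\ref{thm:entropy}, $\F$ has a net of radius $A/\log M$ and log-cardinality $o(N)$. Hoeffding's inequality and a union bound give $\langle y,g\rangle\le o(A)\|g\|$ for all $g$ in the net, with probability $1-o(1)$. Then $\|y-g\|^2\ge\|y\|^2-o(A^2)$, so $\mathrm{val}=1-o(1)$.

For $\theta=\phi\bmod1$, we again have $\|y\|\gtrsim A$ with probability $1-o(1)$, because this can be tested efficiently. Since $f_\theta\in\F$, we get $\mathrm{val}=o(1)$. An algorithm as in the statement would thus contradict Theorem~\ref{thm:phases}.
\end{proof}

With two hidden layers, removing the rank bound does not change the polynomial-time exponent. Let $\mathcal W$ be the uniform closure on $\Omega$ of the sums $\sum_ia_i\rho_k(u_i)$, where $\sum|a_i|\le1$ and the $u_i$ lie in the unit ball of $\RBV^{k+1}(\R^d)$. For the ReLU this is, up to constants, the path-norm ball of~\cite{EW,NN}.

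\begin{corollary}
Both items of Theorem~\ref{thm:main} hold with $\mathcal W$ in place of $\F$, the second under Hypothesis~\ref{hyp}.
\end{corollary}
\begin{proof}
Take $L=d_1=2$. Lemma~\ref{lem:finite} and the homogeneity of $\rho_k$ give $c\F\subset\mathcal W\subset C\,\overline{\conv}\,\F$. The conclusion of Theorem~\ref{thm:expansion} and the Lipschitz bound pass to the closed convex hull, after enlarging $C_0$. This gives item~1. The proof of item~2 is unaffected by the factor $c$.
\end{proof}

\section{Conclusion}

Composing ridge splines leaves the minimax exponent unchanged, but it changes what can be learned efficiently. Under Ring-LWE and for $d\ge2k(k+1)$, a ball of deep ridge splines of degree $k$ has the same polynomial-time exponent as a H\"older ball of order $k(k+1)$. Two cases are not settled here. For $d<2k(k+1)$, we show only that the exponent lies between $1/2$ and the smaller of $2\sigma/(2\sigma+d)$ and $2\tau/(2\tau+d)$. For $d_1=1$, the upper bound holds but our lower bound does not apply. It would also be valuable to know whether gradient-based training attains the index $k(k+1)$.

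\appendix

\section{Proof of Lemma~\ref{lem:boxes}}\label{app:boxes}

Let $\Omega'=[-1,2]^d$, and write $\Delta_vG(x)=G(x+v)+G(x-v)-2G(x)$.

\emph{A convex function that controls the network.}
Every preactivation can be written on $\Omega'$ as $u=G^+-G^-$, with $G^\pm$ convex and $O(1)$-Lipschitz on $\R^d$. Indeed, this property is preserved by linear combinations of bounded total weight. It is preserved by $\rho_k$ because
\[
\rho_1(u-t)=\max\{G^+-t,G^-\}-G^-,\qquad
\rho_k(u)=k(k-1)\int_0^Ct^{k-2}\rho_1(u-t)\,dt\quad(k\ge2),
\]
where $C$ bounds $|u|$ on $\Omega'$. Put
\[
G_\nu=\max\{G_\nu^+,G_\nu^-\},\qquad F(x)=\|x\|_2^2+\sum_\nu|a_\nu|G_\nu(x),\qquad K_h(x)=\{v:\Delta_vF(x)\le h^2\}.
\]
For $h\le1$, the set $K_h(x)$ is a symmetric convex body that lies between the balls of radii $ch^2$ and $h$. The map $v\mapsto\Delta_vF(x)$ is convex and vanishes at $0$, so $K_h(x)\subset K_{2h}(x)\subset4K_h(x)$.

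Every box $B\subset c_B+K_h(c_B)$ has property~3. To see this, let $e_\nu=\max_{v\in B-c_B}\Delta_vG_\nu(c_B)$. Of the two functions $\rho_1(\pm u_\nu)=G_\nu-G_\nu^\mp$, let $g$ be $\rho_1(u_\nu)$ if $u_\nu(c_B)\le0$ and $\rho_1(-u_\nu)$ otherwise. Then $g\ge0$ and $g(c_B)=0$, so
\[
g(c_B+v)\le\Delta_vg(c_B)\le\Delta_vG_\nu(c_B).
\]
Hence $t_\nu(B)\le e_\nu\lesssim h$. The maximum defining $e_\nu$ is attained at a vertex, and second differences of convex functions are nonnegative. Summing over the $2^d$ vertices gives $\sum|a_\nu|e_\nu\le2^dh^2$.

\emph{Nearby bodies are comparable.}
Write $K=K_h$. We claim that
\begin{equation}\label{eq:engulf}
y\in x+\tfrac12K(x)\quad\Longrightarrow\quad\tfrac14K(x)\subset K(y)\subset4K(x).
\end{equation}
Subtracting a supporting affine function, assume $F\ge0=F(x)$. Then $F\le h^2$ on $x+K(x)$. For $v\in\frac12K(x)$ this gives $\Delta_vF(y)\le2h^2$, so $v/2\in K(y)$. For $v\in K(y)$, the point $x\pm v/2$ is the midpoint of $y\pm v$ and $2x-y$. Thus
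\[
\Delta_{v/2}F(x)\le\tfrac12h^2+F(y)+F(2x-y)\le\tfrac32h^2,
\]
and $v/3\in K(x)$. This proves~\eqref{eq:engulf}.

\emph{The cover.}
Let $\delta=1/(34d)$. Choose a maximal set $X_h\subset\Omega$ for which the bodies $x+\delta K(x)$ are disjoint. For any $y\in\Omega$, the body $y+\delta K(y)$ meets one of them. Applying~\eqref{eq:engulf} at a common point gives $K(y)\subset16K(x)$, and hence $y\in x+\frac1{2d}K(x)$. By Auerbach's lemma there is a box centered at $x$ that contains $x+\frac1{2d}K(x)$ and lies in $x+\frac12K(x)$. These boxes form $\B_j$. They cover $\Omega$ and have diameter at most $2h$.

Suppose that the box at $x\in X_h$ meets the box at $x'\in X_{h'}$, where $h'\in\{h,2h\}$. Applying~\eqref{eq:engulf} at a common point gives $\frac1{16}K_h(x)\subset K_{h'}(x')\subset64K_h(x)$. For each $h'$, the corresponding bodies $x'+\delta K_{h'}(x')$ are disjoint, have volume $\gtrsim|K_h(x)|$, and lie in $x+CK_h(x)$. This proves property~2.

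\emph{The number of boxes.}
By disjointness and~\eqref{eq:engulf}, we have $\#X_h\lesssim\int_{\Omega'}|K(y)|^{-1}dy$. Consider the approximate subdifferential
\[
D(y)=\{p\in\R^d:F(z)\ge F(y)+p^\top(z-y)-h^2\text{ for all }z\}.
\]
Its support function is $s(v)=\inf_{t>0}(F(y+tv)-F(y)+h^2)/t$~\cite[Section~23]{Rock}. We show that $s(v)+s(-v)\ge h^2/2$ for $v\in\partial K(y)$. Subtracting an affine function does not change this sum, so assume $F\ge0=F(y)$. After possibly replacing $v$ by $-v$, we have $F(y+v)\ge h^2/2$. The quotient defining $s(v)$ is then at least $h^2/2$ for $t\ge1$, by convexity, and at least $h^2$ for $t\le1$. Also $s(-v)\ge0$.

It follows that $D(y)-D(y)\supset\frac12h^2K(y)^\circ$. The inequalities $|K||K^\circ|\gtrsim1$ of Mahler and $|D-D|\lesssim|D|$ of Rogers and Shephard~\cite[Chapter~10]{Schneider} now give $|K(y)|^{-1}\lesssim h^{-2d}|D(y)|$.

Finally, $\int_{\Omega'}|D(y)|\,dy$ is the volume of $\{(y,p):y\in\Omega',\ p\in D(y)\}$. On this set $\|p\|_2\lesssim1$, as one sees by taking $z=y+p/\|p\|_2$. Any two of its points satisfy $(p-p')^\top(y-y')\ge-2h^2$. So $y+p=y'+p'$ forces $\|y-y'\|_2^2\le2h^2$. Integrating in the coordinates $(y,y+p)$ shows that the volume is $O(h^d)$. Therefore $\#X_h\lesssim h^{-d}$.\qed

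\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

It suffices to cover $\G$ at radius $O(\epsilon)$, where $\epsilon=h^\tau$ and $h=2^{-j}$. Put $n=h^{-d}$. For a given network use the cells of $\B_j$, and define
\[
\varrho_\nu=\rho_k(u_\nu)-u_\nu^k\sum_B\one_{E_B}\one\{u_\nu(c_B)>0\}.
\]
On $E_B$ we have $|\varrho_\nu|\le t_\nu(B)^k$. By Lemma~\ref{lem:boxes}, $\sum|a_\nu|\varrho_\nu^2\lesssim h^{2k+1}$ everywhere on $\Omega$.

Let $v=\sum a_\nu\rho_k(u_\nu)$ be a component of $\Phi^{(\ell)}$. Sample $n$ of its neurons independently, with probabilities proportional to $|a_\nu|$. The variance bound above yields weights $a_\nu'$, at most $n$ of them nonzero, with $\sum|a'_\nu|\le T$ and
\[
\Big\|\sum(a_\nu-a'_\nu)\varrho_\nu\Big\|_{L^2(\mathsf P)}\lesssim h^{k+1/2}n^{-1/2}=\epsilon .
\]
Up to this error, $v(x)$ is the value at $z=\Phi^{(\ell-1)}(x)$ of
\begin{equation}\label{eq:code}
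\sum_\nu a'_\nu\rho_k(w_\nu^\top z-b_\nu)+\sum_B\one_{E_B}(x)\,p_B(z),
\end{equation}
where each $p_B$ is a polynomial of degree at most $k$ with bounded coefficients. The expression~\eqref{eq:code} is bounded and Lipschitz in $z$ on bounded sets, uniformly in $x$. Using it in place of every component of every layer therefore changes $f$ by $O(\epsilon)$ in $L^2(\mathsf P)$.

The resulting function is specified by $O(n)$ bounded parameters and an ordered list of $O(n)$ boxes. Round the parameters to multiples of $\epsilon/n$. Boxes form a class of bounded VC dimension, so their indicators have an $(\epsilon^2/n)$-net in $L^1(\mathsf P)$ of size $n^{O(1)}$~\cite{Haussler}. Replacing each box by a member of this net alters the function by $O(1)$ on a set of measure $O(\epsilon^2)$. There are $\exp(O(n\log n))$ possible outcomes, which proves the entropy bound.

In Gaussian regression with a bounded target, a finite family $\mathcal N$ of uniformly bounded functions can be aggregated with risk at most $\min_{g\in\mathcal N}\|f-g\|_{L^2}^2+C\log(\#\mathcal N)/N$; see~\cite{Tsybakov}. Taking $\epsilon=(N/\log N)^{-\tau/(2\tau+d)}$ gives the upper bound on the risk.

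For the lower bound, the Sobolev space $H^\tau$ of a ball embeds continuously in the space of integrals $\int r_{w,b}\,d\mu$ over bounded $b$, normed by the least $\|\mu\|_{\mathcal M}$~\cite[Theorem~1.1]{MSX}. Use a ball containing $\Omega$, and take the layers after the first to be linear. Then $\F$ contains a ball of $H^\tau(\Omega)$, whose minimax risk has the classical order $N^{-2\tau/(2\tau+d)}$.\qed

\section{Proof of Theorem~\ref{thm:phases}}\label{app:phases}

A \emph{character} of an additive group is a homomorphism to $\T$. A uniform character of a lattice takes independent uniform values on a basis. For lattices of polynomials over $R$ we always use the basis of monomials.

\begin{lemma}\label{lem:equi}
Fix integers $t,D\ge1$. There is $c>0$ such that, for large $\kappa$, all but a fraction $2^{-\kappa}$ of the points $b\in R_q^t$ have the following property. If $\chi$ is a uniform character of $R_q$, then the array
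\[
\big(\chi(X^ib^\alpha)\big)_{0\le i<\kappa,\ \alpha\in\{0,\dots,D-1\}^t}
\]
can be coupled with a uniform point of $\T^{\kappa D^t}$ so that each coordinate differs by at most $q^{-c}$ in expectation.
\end{lemma}
\begin{proof}
Let $n=\lfloor q^{1/(4D^t)}\rfloor$. Call $G\in R[Z_1,\dots,Z_t]$ \emph{small} if it is nonzero, has degree less than $D$ in each variable, and has integer coefficients of size at most $n$. There are at most $(3^{D^t}q^{1/4})^\kappa$ small polynomials.

Evaluation at the roots of $X^\kappa+1$ modulo $q$ identifies $R_q$ with $\mathbb F_q^\kappa$. Let $g\in R$ be a nonzero coefficient of a small $G$. The ideal $gR$ has index equal to the absolute algebraic norm of $g$, which is at most $\|g\|_1^\kappa\le(\kappa n)^\kappa\le q^{\kappa/2}$. If $g$ vanishes in $z$ of the coordinates, this index is at least $q^z$. So $G$ is a nonzero polynomial in at least $\kappa/2$ coordinates. By independence and the Schwartz--Zippel lemma, $G(b)=0$ with probability at most $(tD/q)^{\kappa/2}$. By a union bound, for all but a fraction $2^{-\kappa}$ of the points $b$, no small polynomial vanishes at $b$.

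For such $b$, the Fourier coefficients of the law of the array vanish at all nonzero frequencies in $[-n,n]^{\kappa D^t}$. Add to each coordinate an independent variable $\xi\in[-\frac12,\frac12]$ whose density is the Fej\'er kernel of degree $n$. This removes all other nonzero frequencies, so the sum is exactly uniform. Finally, $4\E\xi^2\le\E\sin^2\pi\xi=1/(2n+2)$.
\end{proof}

The next estimate is of a kind familiar from the study of digital functions~\cite{MR}. We use the convention $0^0=1$.

\begin{lemma}\label{lem:digits}
Let $|\zeta_i|\in\{0,1\}$ for $0\le i<n$. On $\Z_{r^n}$, the function that sends the number with base-$r$ digits $j_0,\dots,j_{n-1}$ to $\prod_i\zeta_i^{j_i}$ has Wiener norm at most $(3+\log r)^n$.
\end{lemma}
\begin{proof}
The Fourier coefficient at $\omega$ is $\prod_iD_i(\omega r^{i-n})$, where $D_i(t)=r^{-1}\sum_{j<r}\zeta_i^j\ex(-jt)$. If $\zeta_i=\ex(t_i)$, then $|D_i(t)|\le\min\{1,(2r\operatorname{dist}(t-t_i,\Z))^{-1}\}$. If $\zeta_i=0$, then $D_i=1/r$. In both cases $\sum_{l<r}|D_i(t+l/r)|\le3+\log r$ for all $t$. The factors with $i\ge1$ depend only on $\omega\bmod r^{n-1}$. Sum the factor with $i=0$ over each such residue class, and use induction on $n$.
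\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phases}]
\emph{Construction.}
Fix a large power of two $r$ and a small $\delta>0$, to be chosen below. Put $M_0=r^r$, let $M$ be a power of $M_0$, and define $J$ by $M^d=M_0^J$. Let $\kappa$ be the least power of two with $\kappa\ge M^\delta$. Then $M$ is polynomial in $\kappa$, and $J=O(\log\kappa)$.

Write the coordinates of $\bj\in\Z_M^d$ in base $r$, and group the digits into blocks of length $r$. This identifies $\bj$ with $(\alpha_1,\dots,\alpha_J)\in I^J$, where $I=\{0,\dots,r-1\}^r$. Draw $s_{il},e_{il}\sim\mathcal E_\kappa$ independently, for $1\le i\le J$ and $1\le l\le r$. With formal variables $Y_1,\dots,Y_J$, put
\[
P_{\bj}^{(i)}=\prod_{i'>i}\ \prod_{l=1}^r(s_{i'l}Y_{i'}+e_{i'l})^{\alpha_{i'l}},\qquad0\le i\le J.
\]
This polynomial lies in the lattice $\Lambda_i$ of elements of $R[Y_{i+1},\dots,Y_J]$ of degree less than $r^2$ in each variable. The rank of $\Lambda_i$ is at most $\kappa r^{2J}=\kappa M^{2d/r}$, and
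\begin{equation}\label{eq:size}
\|P_\bj^{(i)}\|_1\le(2\kappa^3)^{r^2J}=\exp(O(\log^2\kappa)).
\end{equation}

Linnik's theorem~\cite{Linnik} states that every reduced residue class modulo $n\ge2$ contains a prime at most $n^{C}$, with $C$ absolute. Apply it to the classes $1+2\kappa a$ modulo $2\kappa^2$, for $0\le a<\kappa$. This gives $\kappa$ distinct primes $p\equiv1\pmod{2\kappa}$, each at most $\kappa^{C_1}$ with $C_1$ absolute. Their product $Q$ exceeds $2^\kappa$.

Let $\chi$ be a uniform character of $\Lambda_0$. Round its values on the basis down to multiples of $1/Q$, which gives a character $\tilde\chi$ of $\Lambda_0/Q\Lambda_0$. For each of our primes, let $Z_p\subset\mathbb F_p^{1+J}$ be the set of values of $(X,Y_1,\dots,Y_J)$ with $X^\kappa=-1$ and $Y_i\in\{0,\dots,r^2-1\}$. For large $M$ we have $p>r^2$. By Chinese remaindering and interpolation, evaluation at these points identifies $\Lambda_0/Q\Lambda_0$ with $\bigoplus_p\mathbb F_p^{Z_p}$. Hence there are $c_{p,z}\in\mathbb F_p$ for which the real function
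\[
\phi_0(\bj)=\sum_p\sum_{z\in Z_p}\Big\{\frac{c_{p,z}P^{(0)}_\bj(z)}p\Big\}
\]
satisfies $\phi_0(\bj)\equiv\tilde\chi(P_\bj^{(0)})\pmod1$. Here braces denote fractional parts. Finally, round at random: put $\phi(\bj)=M^{-d}\lfloor M^d\phi_0(\bj)+U_\bj\rfloor$, with the $U_\bj$ independent and uniform on $[0,1)$.

\emph{The Wiener norm.}
The function $x\mapsto\{cx/p\}$ on $\mathbb F_p$ vanishes at $0$. It is therefore a linear combination, with coefficients of modulus at most $1$, of the $p-1$ complex multiplicative characters $\lambda$ of $\mathbb F_p$, extended by $\lambda(0)=0$. For each of them,
\[
\lambda\big(P_\bj^{(0)}(z)\big)=\prod_{i,l}\zeta_{il}^{\alpha_{il}},\qquad\zeta_{il}=\lambda\big((s_{il}Y_i+e_{il})(z)\big).
\]
By Lemma~\ref{lem:digits}, applied in each coordinate, this function of $\bj$ has Wiener norm at most $(3+\log r)^{rJ}$. The indicator of a point has Wiener norm $1$, so the final rounding adds at most $1$. Altogether,
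\[
\|\phi\|_W\le1+\kappa^{2+C_1}\,M^{2d/r}\,M^{d\log(3+\log r)/\log r}.
\]
Choose $r$ large and $\delta$ small in terms of $d$ and $\epsilon$. Then this is at most $M^\epsilon$ for large $M$.

\emph{Pseudorandomness.}
Fix a sequence of circuits of polynomial size. For $\Theta:\Z_M^d\to\T$, let $\Psi(\Theta)$ be the probability that the circuit accepts the random rounding of $\Theta$. Using the same $U_\bj$ for two arrays shows that
\begin{equation}\label{eq:lip}
|\Psi(\Theta)-\Psi(\Theta')|\le M^d\sum_\bj\operatorname{dist}_\T(\Theta(\bj),\Theta'(\bj)).
\end{equation}

For $0\le i\le J$, draw an independent uniform character $\chi_\pi$ of $\Lambda_i$ for each prefix $\pi\in I^i$, and put
\[
\Theta_i(\bj)=\chi_{(\alpha_1,\dots,\alpha_i)}\big(P_\bj^{(i)}\big).
\]
The array $\Theta_J$ is uniform, since $P_\bj^{(J)}=1$, so its rounding is a uniform table. By~\eqref{eq:size}, \eqref{eq:lip} and $Q>2^\kappa$, the circuit accepts $\phi\bmod1$ with probability negligibly far from $\E\Psi(\Theta_0)$. It remains to show that $\E\Psi(\Theta_{i-1})-\E\Psi(\Theta_i)$ is negligible. For each $M$ we take the index $i$ that maximizes the size of this difference.

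Given $b\in R_q^r$, draw an independent uniform character $\chi'_\pi$ of the $R_q$-module $\Lambda_i/q\Lambda_i$ for each $\pi\in I^{i-1}$. Draw the $s_{i'l},e_{i'l}$ with $i'>i$ as before, and put
\[
\Theta^b(\bj)=\chi'_{(\alpha_1,\dots,\alpha_{i-1})}\big(b^{\alpha_i}P_\bj^{(i)}\big).
\]
From $b$, a circuit of polynomial size can sample the rounding of $\Theta^b$ with negligible error. Each $\chi'_\pi$ is a list of independent uniform characters of $R_q$, one for each monomial in $Y_{i+1},\dots,Y_J$. We consider two distributions for $b$.

First let $b$ be uniform. The array $\Theta^b$ is given by the formula for $\Theta_i$, with $\chi_{(\pi,\alpha)}$ replaced by the character $P\mapsto\chi'_\pi(b^\alpha P)$. Apply Lemma~\ref{lem:equi}, with $t=D=r$, to each character in each list. Unless $b$ lies in the exceptional set, the replacement characters can be coupled with independent uniform ones, with expected error at most $q^{-c}$ on each basis element. This coupling is independent of the $P_\bj^{(i)}$. By~\eqref{eq:size} and~\eqref{eq:lip},
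\[
|\E\Psi(\Theta^b)-\E\Psi(\Theta_i)|\le2^{-\kappa}+M^{2d}\exp(O(\log^2\kappa))\,q^{-c}.
\]
This is negligible because $\log q\asymp\log^3\kappa$.

Next let $b_l=as_{il}+e_{il}$, with $a\in R_q$ uniform. Then $b^{\alpha_i}P_\bj^{(i)}$ is the result of substituting $Y_i=a$ in $P_\bj^{(i-1)}$. So $\Theta^b$ is given by the formula for $\Theta_{i-1}$, with $\chi_\pi$ replaced by the character $P\mapsto\chi'_\pi(P|_{Y_i=a})$ of $\Lambda_{i-1}$. These characters are independent of the $P_\bj^{(i-1)}$. Apply Lemma~\ref{lem:equi} at the point $a$, with $t=1$ and $D=r^2$. As before, $\E\Psi(\Theta^b)-\E\Psi(\Theta_{i-1})$ is negligible.

Finally, the two distributions of $b$ are indistinguishable by Hypothesis~\ref{hyp}. Indeed, we may replace the $r$ elements $as_{il}+e_{il}$ by uniform ones one at a time, since all the others can be sampled from $a$. The two values of $\E\Psi(\Theta^b)$ therefore differ negligibly, which completes the proof.
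\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ARS} D. Abram, L. Roy, and P. Scholl, \emph{Succinct homomorphic secret sharing}, EUROCRYPT, 2024.
\bibitem{AFM} S. Arya, G. D. da Fonseca, and D. M. Mount, \emph{Optimal approximate polytope membership}, SODA, 2017.
\bibitem{Bach} F. Bach, \emph{Breaking the curse of dimensionality with convex neural networks}, J. Mach. Learn. Res., 18 (2017).
\bibitem{BPR} A. Banerjee, C. Peikert, and A. Rosen, \emph{Pseudorandom functions and lattices}, EUROCRYPT, 2012.
\bibitem{Barron} A. R. Barron, \emph{Approximation and estimation bounds for artificial neural networks}, Mach. Learn., 14 (1994).
\bibitem{CGKM} S. Chen, A. Gollakota, A. R. Klivans, and R. Meka, \emph{Hardness of noise-free learning for two-hidden-layer neural networks}, NeurIPS, 2022.
\bibitem{DLS} A. Daniely, N. Linial, and S. Shalev-Shwartz, \emph{More data speeds up training time in learning halfspaces over sparse vectors}, NeurIPS, 2013.
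\bibitem{DV} A. Daniely and G. Vardi, \emph{From local pseudorandom generators to hardness of learning}, COLT, 2021.
\bibitem{DS} \emph{Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou}, arXiv:2612.20642, 2026.
\bibitem{EW} W. E and S. Wojtowytsch, \emph{On the Banach spaces associated with multi-layer ReLU networks}, CSIAM Trans. Appl. Math., 1 (2020).
\bibitem{GC} A. Ganguli and E. Constantinescu, \emph{A function-space dichotomy for compositional learning: Exponential sub-optimality of the neural tangent kernel}, arXiv:2607.06382, 2026.
\bibitem{GGM} O. Goldreich, S. Goldwasser, and S. Micali, \emph{How to construct random functions}, J. ACM, 33 (1986).
\bibitem{Haussler} D. Haussler, \emph{Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension}, J. Combin. Theory Ser. A, 69 (1995).
\bibitem{JN} A. Juditsky and A. Nemirovski, \emph{Functional aggregation for nonparametric regression}, Ann. Statist., 28 (2000).
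\bibitem{KS} A. R. Klivans and A. A. Sherstov, \emph{Cryptographic hardness for learning intersections of halfspaces}, J. Comput. System Sci., 75 (2009).
\bibitem{KTK} M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, \emph{The polynomial solvability of convex quadratic programming}, USSR Comput. Math. Math. Phys., 20 (1980).
\bibitem{KP} G. Kur and E. Putterman, \emph{An efficient minimax optimal estimator for multivariate convex regression}, COLT, 2022.
\bibitem{Linnik} Yu. V. Linnik, \emph{On the least prime in an arithmetic progression I, II}, Mat. Sbornik, 15 (1944).
\bibitem{LPR} V. Lyubashevsky, C. Peikert, and O. Regev, \emph{On ideal lattices and learning with errors over rings}, J. ACM, 60 (2013).
\bibitem{MSX} T. Mao, J. W. Siegel, and J. Xu, \emph{Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform}, arXiv:2408.10996.
\bibitem{Matousek} J. Matou\v{s}ek, \emph{Improved upper bounds for approximation by zonotopes}, Acta Math., 177 (1996).
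\bibitem{MR} C. Mauduit and J. Rivat, \emph{Sur un probl\`eme de Gelfond: la somme des chiffres des nombres premiers}, Ann. of Math., 171 (2010).
\bibitem{NN} J. Nakhleh and R. D. Nowak, \emph{Deep neural variation spaces: A unifying perspective on depth and complexity}, arXiv:2607.05546, 2026.
\bibitem{OP} G. Ongie and R. Parhi, \emph{Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks}, arXiv:2606.14954, 2026.
\bibitem{PN21} R. Parhi and R. D. Nowak, \emph{Banach space representer theorems for neural networks and ridge splines}, J. Mach. Learn. Res., 22 (2021).
\bibitem{PN22} R. Parhi and R. D. Nowak, \emph{What kinds of functions do deep neural networks learn? Insights from variational spline theory}, SIAM J. Math. Data Sci., 4 (2022); arXiv:2105.03361.
\bibitem{PN23} R. Parhi and R. D. Nowak, \emph{Near-minimax optimal estimation with shallow ReLU neural networks}, IEEE Trans. Inform. Theory, 69 (2023).
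\bibitem{PRS} C. Peikert, O. Regev, and N. Stephens-Davidowitz, \emph{Pseudorandomness of Ring-LWE for any ring and modulus}, STOC, 2017.
\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{Siegel} J. W. Siegel, \emph{Optimal approximation of zonoids and uniform approximation by shallow neural networks}, Constr. Approx., 2025.
\bibitem{SX} J. W. Siegel and J. Xu, \emph{Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks}, Found. Comput. Math., 24 (2024).
\bibitem{Primer} D. R. So et al., \emph{Primer: Searching for efficient transformers for language modeling}, NeurIPS, 2021.
\bibitem{SZB} M. J. Song, I. Zadik, and J. Bruna, \emph{On the cryptographic hardness of learning single periodic neurons}, NeurIPS, 2021.
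\bibitem{Stone} C. J. Stone, \emph{Optimal global rates of convergence for nonparametric regression}, Ann. Statist., 10 (1982).
\bibitem{Tsybakov} A. B. Tsybakov, \emph{Optimal rates of aggregation}, COLT, 2003.
\bibitem{YZ} Y. Yang and D.-X. Zhou, \emph{Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression}, arXiv:2304.01561.
\bibitem{ZNL} L. Zhang, G. Naitzat, and L.-H. Lim, \emph{Tropical geometry of deep neural networks}, ICML, 2018.
\end{thebibliography}

\end{document}
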